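\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\newcommand{\Id}{\mathds{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\smin}{\sigma_{\min}}

\title{Dimension-free quantum Cheeger inequalities\\ from the Hockey-Stick divergence}
\author{Claude}
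\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheeger's inequality says that a Markov chain relaxes slowly only if it has a bottleneck. Its standard quantum version is restricted to unital channels. We prove a Cheeger inequality for every finite dimensional quantum Markov semigroup with a full-rank stationary state $\sigma$, without assuming detailed balance. Let $\Phi$ be the conductance, defined by repeating a projective measurement in equilibrium, and let $\Gamma$ bound the jump rate. Then the Hockey-Stick $\chi^2$-divergence from $\sigma$ decays at rate at least $2\Phi^2/(5\Gamma)$, whatever the dimension and the spectrum of $\sigma$. We also obtain a conductance profile bound and an isoperimetric criterion for the decay of the relative entropy. For a channel applied at the times of a Poisson process, $\Phi$ determines the mixing time up to a power and a factor logarithmic in $\|\sigma^{-1}\|$. Under KMS detailed balance, we show that the spectral gap $\lambda$ and the least Rayleigh quotient $h$ of a projection satisfy $\lambda\le h\le C\sqrt{\Gamma\lambda}$ with a universal constant $C$.
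\end{abstract}

\tableofcontents

\section{Introduction}

Mixing times are basic quantities in the theory of open quantum systems. They set the running time of Gibbs samplers and limit the lifetime of memories. For classical Markov chains, Cheeger's inequality explains slow relaxation by a bottleneck, that is, a set of states that the chain rarely leaves in equilibrium~\cite{LS88,SJ89,Mihail}. The constants in this inequality depend neither on the number of states nor on the stationary distribution, which makes it meaningful for large systems at low temperature.

In the quantum setting, bottlenecks are known to cause slow mixing~\cite{GKZ,RPBK}. The converse was proven for unital channels by Hastings~\cite{Hastings} and by Temme et al.~\cite{TKRWV}. In that case, measuring a slowly decaying observable produces a classical chain with the right stationary distribution. For a general stationary state $\sigma$, the measurement disturbs $\sigma$ and this reduction is no longer available. Davies generators can be compared with classical chains under conditions on the spectrum of the Hamiltonian~\cite{BGSSSV}, and Wan and Wu~\cite{WW} have recently given Cheeger inequalities for semigroups with KMS detailed balance. Our first goal is an inequality with universal constants that needs no symmetry at all.

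Our tool is the Hockey-Stick divergence
\begin{align}
E_\gamma(\rho\|\sigma)=\tr(\rho-\gamma\sigma)_+ ,
\end{align}
together with the $f$-divergences obtained by integrating it~\cite{Frenkel,HT}. Beigi, Hirche and Tomamichel~\cite{BHT} showed that all these divergences are integrals of $f$ against one positive measure, which was identified as the law of a quantum likelihood ratio in~\cite{LHC}. We follow this measure in time. The level sets of the classical proof are replaced by the Neyman--Pearson projections $\{\rho>\gamma\sigma\}$. Such a projection need not commute with $\rho$ or with $\sigma$, but it commutes with $\rho-\gamma\sigma$, and this turns out to be enough.

To state the results, let $\cT_t=e^{t\cL}$ be a semigroup of positive trace-preserving maps in finite dimension. Let $\sigma$ be a stationary state with smallest eigenvalue $\smin>0$, and let $\Gamma$ bound the rate at which the system leaves a pure state. The flow across a projection $P$ and the conductance are
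\begin{align}\label{eq:flow}
J(P)=\frac12\tr\big[P^\perp\cL(P\sigma P)\big]+\frac12\tr\big[P\cL(P^\perp\sigma P^\perp)\big],\qquad
\Phi=\min_{0<\tr[\sigma P]\le 1/2}\frac{J(P)}{\tr[\sigma P]} .
\end{align}
Thus $2J(P)$ is the initial rate at which the outcome changes if we measure $\{P,P^\perp\}$ on $\sigma$, wait, and measure again. We prove in Theorem~\ref{thm:cheeger} that for all states $\rho$,
\begin{align}\label{eq:intro-cheeger}
\chi^2(\cT_t(\rho)\|\sigma)\le \exp\Big(-\frac{2\Phi^2}{5\Gamma}\,t\Big)\,\chi^2(\rho\|\sigma).
\end{align}
Up to the constant $2/5$, this is the classical inequality. The same argument gives a bound in terms of the conductance profile, and it gives exponential decay of the Umegaki relative entropy under an isoperimetric condition.

If $\cL=\cN-\id$ for a quantum channel $\cN$, then the mixing time satisfies
\begin{align}\label{eq:intro-mix}
\frac{1}{4\sqrt{2\Phi}}\le t_{\rm mix}\le\frac{5}{2\Phi^2}\log\frac{4}{\smin},
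\end{align}
and neither exponent of $\Phi$ can be improved. For the Gibbs state of a Hamiltonian $H$ on $n$ qubits at inverse temperature $\beta$, we have $\log(1/\smin)\le n\log2+2\beta\|H\|$. Hence, when $\beta\|H\|$ is polynomial in $n$, such a process mixes in polynomial time exactly if its conductance is at least inverse polynomial. For a general Lindbladian, $\Phi$ can vanish although the semigroup mixes, because coherent motion contributes no flow. Corollary~\ref{cor:memory} covers this case with a conductance at finite times.

Our second goal is a two-sided inequality for the spectral gap $\lambda$. Here we assume KMS detailed balance, which holds for the Gibbs samplers of~\cite{CKG,DLL}. The gap is the minimum of a Rayleigh quotient over all observables. Let $h$ be the minimum of the same quotient over projections. We prove in Theorem~\ref{thm:kms} that
\begin{align}\label{eq:intro-kms}
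\lambda\le h\le C\sqrt{\Gamma\lambda},
\end{align}
where $C$ is universal, though large. The additional difficulty is that a projection with probability $1/2$ can have arbitrarily small KMS variance. We overcome it by a suitable choice of the Neyman--Pearson projection. That choice works without detailed balance, and it turns any invariant space of $k$ slow modes into $k$ long-lived projections that determine them. The work closest to Equation~\eqref{eq:intro-kms} is~\cite{WW}. We do not use its results, and we have not compared its conductance and constants with ours.

Section~\ref{sec:prelim} introduces the conductance and computes the time derivatives of the divergences. Section~\ref{sec:cheeger} contains the proofs of Equations~\eqref{eq:intro-cheeger} and~\eqref{eq:intro-mix} and their refinements. In Section~\ref{sec:modes} we construct projections from slow modes and prove Equation~\eqref{eq:intro-kms}. We close with three examples in Section~\ref{sec:examples}.

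\section{Definitions and preliminary results}\label{sec:prelim}

\subsection{Notation}

The Hilbert space has finite dimension at least two. We write $\|\cdot\|_p$ for the Schatten (quasi-)norms, $\dagger$ for adjoints, and $P^\perp=\Id-P$ for a projection $P$. Logarithms are natural. A \emph{test} is an operator $0\le M\le\Id$. Every test is a convex combination of projections.

For hermitian $Y=Y_+-Y_-$, the maximum of $\tr[YM]$ over tests is $\tr Y_+$. We call a projection $P$ \emph{optimal for $Y$} if it attains this maximum. Then $\tr[P^\perp Y_+]=\tr[PY_-]=0$, and hence
\begin{align}
PY=YP=Y_+ .
\end{align}

We fix a semigroup $\cT_t=e^{t\cL}$ of positive trace-preserving maps and a state $\sigma$ with $\cL(\sigma)=0$ and smallest eigenvalue $\smin>0$. These assumptions are in force in all statements below. Complete positivity is assumed only where we speak of a quantum channel. We let $\Gamma>0$ be any number such that
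\begin{align}
-\langle\psi|\cL(|\psi\rangle\langle\psi|)|\psi\rangle\le\Gamma\qquad\text{for all unit vectors }\psi .
\end{align}
For a Lindbladian with jump operators $L_j$, any $\Gamma\ge\|\sum_jL_j^\dagger L_j\|_\infty$ will do. If $\cN$ is a positive trace-preserving map with $\cN(\sigma)=\sigma$, then $\cN-\id$ is a generator as above with $\Gamma=1$. Quantities that refer to this generator carry the subscript $\cN$.

\subsection{Flow and conductance}

We define the \emph{boundary} of a projection $P$ as the operator
\begin{align}
\partial P:=P\cL^\dagger(P^\perp)P+P^\perp\cL^\dagger(P)P^\perp .
\end{align}
The flow in Equation~\eqref{eq:flow} is $J(P)=J(P^\perp)=\frac12\tr[\sigma\,\partial P]$. For a Lindbladian, $\partial P=\sum_j[L_j,P]^\dagger[L_j,P]$. For a map $\cN$, the number $2J_\cN(P)$ is the probability that measurements of $\{P,P^\perp\}$ before and after $\cN$ disagree, starting from $\sigma$. We recover the usual flow for a classical chain and diagonal $P$. For a unital channel and maximally mixed $\sigma$, the ratio $J_\cN(P)/\tr[\sigma P]$ is the edge expansion $\tr[P^\perp\cN(P)]/\tr P$.

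The \emph{conductance profile} is the non-increasing function
\begin{align}
\Phi(r):=\min\Big\{\frac{J(P)}{\tr[\sigma P]}\;:\;0<\tr[\sigma P]\le\min\{r,\tfrac12\}\Big\},\qquad r\ge\smin ,
\end{align}
so that $\Phi=\Phi(1/2)$.

\begin{lemma}\label{lem:boundary}
The operator $\partial P$ commutes with $P$ and satisfies $0\le\partial P\le\Gamma\Id$. Moreover, $\Phi(r)\le\Gamma$. If $P$ is optimal for $Y$, then
\begin{align}\label{eq:loss}
-\tr[P\cL(Y)]=\tr\big[|Y|\,\partial P\big].
\end{align}
\end{lemma}
\begin{proof}
By definition, $\partial P$ is block diagonal. Let $\psi$ be a unit vector in the range of $P$, and let $\Psi=|\psi\rangle\langle\psi|$. If $G\ge0$ and $G\psi=0$, then $\tr[G\cT_t(\Psi)]$ is non-negative and vanishes at $t=0$, so $\tr[G\cL(\Psi)]\ge0$. Taking $G=P^\perp$ and $G=P-\Psi$ gives
\begin{align}
0\le\langle\psi|\partial P|\psi\rangle=\tr[P^\perp\cL(\Psi)]\le\tr[(\Id-\Psi)\cL(\Psi)]\le\Gamma .
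\end{align}
The other block is treated in the same way.

Next, let $P$ project onto an eigenvector of $\sigma$ with eigenvalue $\smin\le1/2$. Then $\sigma=P\sigma P+P^\perp\sigma P^\perp$, and $\tr[P\cL(\sigma)]=0$ shows that the two terms of $J(P)$ are equal. Thus $J(P)=\tr[P\sigma P\,\partial P]\le\Gamma\tr[\sigma P]$, which gives $\Phi(r)\le\Gamma$.

Finally, trace preservation gives $-\tr[P\cL(Y)]=\tr[P^\perp\cL(Y_+)]+\tr[P\cL(Y_-)]$. If $P$ is optimal, then $Y_+=PY_+P$ and $Y_-=P^\perp Y_-P^\perp$, and we obtain Equation~\eqref{eq:loss}.
\end{proof}

\subsection{Divergences and their time derivatives}

Let $\rho$ be a state. The function $\gamma\mapsto E_\gamma(\rho\|\sigma)$ is convex on $\mathbb R$, equals $1-\gamma$ for $\gamma\le0$, and vanishes for $\gamma\ge1/\smin$. Its second derivative is therefore the law of a random variable $R$ with
\begin{align}
E_\gamma(\rho\|\sigma)=\EE(R-\gamma)_+,\qquad 0\le R\le1/\smin,\qquad\EE R=1 .
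\end{align}
This is the measure of~\cite[Section 4]{BHT} and~\cite[Section 6]{LHC}. For convex and twice differentiable $f$ with $f(1)=0$, the $f$-divergence of~\cite{HT} is
\begin{align}\label{eq:fdiv}
D_f(\rho\|\sigma)=\int_0^\infty f''(\gamma)\big(E_\gamma(\rho\|\sigma)-(1-\gamma)_+\big)\dd\gamma=\EE f(R).
\end{align}
We use two cases with known trace representations~\cite{Frenkel,HT,BHT},
\begin{align}
D(\rho\|\sigma)&=\EE[R\log R]=\tr[\rho(\log\rho-\log\sigma)],\\
\chi^2(\rho\|\sigma)&=\EE(R-1)^2=\int_0^\infty\tr\Big[\big((\rho-\sigma)(\sigma+s\Id)^{-1}\big)^2\Big]\dd s .\label{eq:bkm}
\end{align}
Since $\|\rho-\sigma\|_1=2E_1(\rho\|\sigma)=\EE|R-1|$, we also have
\begin{align}\label{eq:chi-basic}
\|\rho-\sigma\|_1^2\le\chi^2(\rho\|\sigma)\le1/\smin .
\end{align}

Let $P_\gamma$ be the projection onto the support of $(\rho-\gamma\sigma)_+$. For all but finitely many $\gamma$, the operator $\rho-\gamma\sigma$ is invertible. At such a point, $Y\mapsto\tr Y_+$ is differentiable with gradient $P_\gamma$. Differentiating in $\gamma$ gives
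\begin{align}\label{eq:tail}
\Pr[R>\gamma]=\tr[\sigma P_\gamma]\qquad\text{for almost all }\gamma .
\end{align}
The derivative in time is described by the \emph{dissipation at level $\gamma$},
\begin{align}
\delta(\gamma):=-\tr[P_\gamma\cL(\rho)]=\tr\big[|\rho-\gamma\sigma|\,\partial P_\gamma\big]\ge0 ,
\end{align}
where we used $\cL(\sigma)=0$ and Equation~\eqref{eq:loss}. It vanishes outside $[0,1/\smin]$.

\begin{lemma}\label{lem:derivative}
We have
\begin{align}
\frac{\mathrm d}{\mathrm dt}\chi^2(\cT_t(\rho)\|\sigma)\Big|_{t=0}=-2\int_0^\infty\delta(\gamma)\dd\gamma,\qquad
\frac{\mathrm d}{\mathrm dt}D(\cT_t(\rho)\|\sigma)\Big|_{t=0}=-\int_0^\infty\frac{\delta(\gamma)}{\gamma}\dd\gamma,
\end{align}
where in the second formula $\rho$ has full rank.
\end{lemma}
\begin{proof}
The function $t\mapsto E_\gamma(\cT_t(\rho)\|\sigma)$ is Lipschitz uniformly in $\gamma$, and its derivative at $t=0$ is $-\delta(\gamma)$ for almost all $\gamma$. The integrand in Equation~\eqref{eq:fdiv} vanishes for $\gamma\ge1/\smin$. If $\rho\ge c\sigma$ with $c>0$, then $\cT_t(\rho)\ge c\sigma$, and it also vanishes for $\gamma<c$. Both formulas follow by dominated convergence.
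\end{proof}

\section{A Cheeger inequality for general semigroups and its applications}\label{sec:cheeger}

Lov\'asz and Simonovits~\cite{LovSim} bounded classical mixing times by showing that conductance pushes down a concave curve at a rate given by its second differences. Their curve is the Legendre transform of the Hockey-Stick divergence. In this section we show that a similar mechanism operates in the quantum setting.

\subsection{From flow to dissipation}

The idea is to enlarge and to shrink the optimal test along its boundary, and to use the two resulting tests at the neighboring levels.

\begin{lemma}\label{lem:key}
For all $\gamma\in\mathbb R$ and $\varepsilon\ge0$, we have
\begin{align}
\delta(\gamma)\ge2\varepsilon J(P_\gamma)-\Gamma\Big(E_{\gamma+\varepsilon}(\rho\|\sigma)+E_{\gamma-\varepsilon}(\rho\|\sigma)-2E_\gamma(\rho\|\sigma)\Big).
\end{align}
\end{lemma}
\begin{proof}
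Let $Y=\rho-\gamma\sigma$, $P=P_\gamma$ and $G=\partial P/\Gamma$. By Lemma~\ref{lem:boundary}, $G$ is a test that commutes with $P$. Hence
\begin{align}\label{eq:tests}
M_-=P-PG,\qquad M_+=P+P^\perp G
\end{align}
are tests, and $M_+-M_-=G$. Since $YP=Y_+$ and $YP^\perp=-Y_-$, we get
\begin{align}
E_{\gamma+\varepsilon}(\rho\|\sigma)+E_{\gamma-\varepsilon}(\rho\|\sigma)
&\ge\tr[(Y-\varepsilon\sigma)M_-]+\tr[(Y+\varepsilon\sigma)M_+]\\
&=2\tr Y_+-\tr[|Y|G]+\varepsilon\tr[\sigma G].
\end{align}
It remains to multiply by $\Gamma$ and rearrange.
\end{proof}

Integrating over the levels gives a Cheeger inequality for truncations of $R$.

\begin{proposition}\label{prop:coarea}
Let $a<b\le\infty$ and $\smin\le r\le1/2$. If $\Pr[R>a]\le r$, then
\begin{align}\label{eq:upper}
\int_a^b\delta(\gamma)\dd\gamma\ge\frac{\Phi(r)^2}{5\Gamma}\,\EE\big(\min\{R,b\}-a\big)_+^2 .
\end{align}
If $\Pr[R<a]\le1/2$, then
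\begin{align}\label{eq:lower}
\int_{-\infty}^a\delta(\gamma)\dd\gamma\ge\frac{\Phi^2}{5\Gamma}\,\EE(a-R)_+^2 .
\end{align}
\end{proposition}
\begin{proof}
Let $\ell=b-a$, $p(s)=\Pr[R>a+s]$ and $e(s)=E_{a+s}(\rho\|\sigma)=\int_s^\infty p(v)\dd v$. Set $\theta=\Phi(r)/(3\Gamma)$, which is at most $1/3$ by Lemma~\ref{lem:boundary}. For almost all $s>0$, Equation~\eqref{eq:tail} gives $J(P_{a+s})\ge\Phi(r)p(s)$. Lemma~\ref{lem:key} with $\varepsilon=\theta s$ then yields
\begin{align}\label{eq:pointwise}
\delta(a+s)\ge2\theta\Phi(r)\,s\,p(s)-\Gamma\Big(e\big((1+\theta)s\big)+e\big((1-\theta)s\big)-2e(s)\Big).
\end{align}
For $c>0$, exchanging the integrals gives $\int_0^\ell e(cs)\dd s=\int_0^\infty p(v)\min\{v/c,\ell\}\dd v$. The expression
\begin{align}
\min\Big\{\frac{v}{1+\theta},\ell\Big\}+\min\Big\{\frac{v}{1-\theta},\ell\Big\}-2\min\{v,\ell\}
\end{align}
is at most $2\theta^2v/(1-\theta^2)$ for $v<\ell$, and at most zero for $v\ge\ell$. Integrating Equation~\eqref{eq:pointwise} over $(0,\ell)$, we find that
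\begin{align}
\int_a^b\delta(\gamma)\dd\gamma\ge\Big(\theta\Phi(r)-\frac{\Gamma\theta^2}{1-\theta^2}\Big)\int_0^\ell2v\,p(v)\dd v
\ge\Big(\frac13-\frac18\Big)\frac{\Phi(r)^2}{\Gamma}\,\EE\big(\min\{R,b\}-a\big)_+^2 .
\end{align}
This proves Equation~\eqref{eq:upper}, since $5/24>1/5$.

For Equation~\eqref{eq:lower}, we repeat the argument with $\ell=\infty$, $p(s)=\Pr[R<a-s]$ and $e(s)=\EE(a-s-R)_+$. Here $p(s)=\tr[\sigma P_{a-s}^\perp]$ almost everywhere, and $J(P^\perp)=J(P)$. The function $e(s)$ differs from $E_{a-s}(\rho\|\sigma)$ by an affine function, so it has the same second differences.
\end{proof}

\subsection{Decay of the $\chi^2$-divergence}

We can now prove our first main result.

\begin{theorem}\label{thm:cheeger}
For every state $\rho$ and $t\ge0$,
\begin{align}
\chi^2(\cT_t(\rho)\|\sigma)\le\exp\Big(-\frac{2\Phi^2}{5\Gamma}\,t\Big)\,\chi^2(\rho\|\sigma).
\end{align}
In particular, every eigenvalue $z$ of $\cL$ on the traceless operators satisfies $-\re z\ge\Phi^2/(5\Gamma)$.
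\end{theorem}
\begin{proof}
Let $m$ be a median of $R$. Adding Equations~\eqref{eq:upper} and~\eqref{eq:lower} with $a=m$, $b=\infty$ and $r=1/2$ gives
\begin{align}\label{eq:median}
\int_0^\infty\delta(\gamma)\dd\gamma\ge\frac{\Phi^2}{5\Gamma}\,\EE(R-m)^2\ge\frac{\Phi^2}{5\Gamma}\,\chi^2(\rho\|\sigma).
\end{align}
We apply this and Lemma~\ref{lem:derivative} to each of the states $\cT_t(\rho)$ and integrate in time. For the last claim, the operators $\rho-\sigma$ span the traceless operators, and $\|\cT_t(\rho-\sigma)\|_1\le\smin^{-1/2}e^{-\Phi^2t/(5\Gamma)}$ by Equation~\eqref{eq:chi-basic}.
\end{proof}

By Equation~\eqref{eq:bkm}, $\chi^2$ is the quadratic form of the Bogoliubov--Kubo--Mori metric. The theorem thus gives a lower bound on the coercivity constant of that metric, which was studied by Gao and Guo~\cite{GG}.

If projections of small probability have larger conductance, the initial decay is faster. The next theorem is a quantum version of the average conductance bounds of~\cite{LK,MP}. Its derivation from Proposition~\ref{prop:coarea} follows the truncation argument of~\cite{GMT}.

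\begin{theorem}\label{thm:profile}
Let $\Phi>0$ and $0<\varepsilon<\chi^2(\rho\|\sigma)$. Then $\chi^2(\cT_t(\rho)\|\sigma)\le\varepsilon$ whenever
\begin{align}
t\ge5\Gamma\int_{4/\chi^2(\rho\|\sigma)}^{4/\varepsilon}\frac{\mathrm dr}{r\,\Phi(r)^2}.
\end{align}
\end{theorem}
\begin{proof}
Let $V(t)=\chi^2(\cT_t(\rho)\|\sigma)$. We claim that
\begin{align}
-V'\ge\frac{\Phi(4/V)^2}{5\Gamma}\,V .
\end{align}
For $V\le8$ this follows from Equation~\eqref{eq:median}. For $V>8$, let $R$ belong to the state $\cT_t(\rho)$ and set $a=V/4$. Markov's inequality gives $\Pr[R>a]\le4/V$, and $\smin\le4/V\le1/2$. Since $(R-a)_+^2\ge R^2-2aR$, we have $\EE(R-a)_+^2\ge V/2$. The claim follows from Equation~\eqref{eq:upper} and Lemma~\ref{lem:derivative}.

In terms of $r=4/V$, the claim reads $r'\ge r\Phi(r)^2/(5\Gamma)$. Separating variables completes the proof.
\end{proof}

\subsection{Decay of the relative entropy}

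Classically, an isoperimetric inequality of Gaussian type implies a logarithmic Sobolev inequality~\cite{Houdre}. We obtain the corresponding entropy decay by dyadic truncation, in the manner of~\cite{BCLS}.

\begin{theorem}\label{thm:entropy}
Let $\kappa>0$. Suppose that $J(P)\ge\kappa\,x\sqrt{\log(1/x)}$ for every projection $P$ with $x=\tr[\sigma P]\in(0,1/2]$. Then, for every state $\rho$ and $t\ge0$,
\begin{align}
D(\cT_t(\rho)\|\sigma)\le\exp\Big(-\frac{\kappa^2}{140\,\Gamma}\,t\Big)\,D(\rho\|\sigma).
\end{align}
\end{theorem}
\begin{proof}
By continuity we may assume that $\rho$ has full rank, so that $R>0$. Let $I=\int_0^\infty\delta(\gamma)\gamma^{-1}\dd\gamma$. By Lemma~\ref{lem:derivative}, it suffices to show $D(\rho\|\sigma)\le140\,\Gamma I/\kappa^2$. The assumption gives $\Phi(r)^2\ge\kappa^2\log(1/r)$ for $\smin\le r\le1/2$. With $f(y)=y\log y-y+1$, we split
\begin{align}\label{eq:split}
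D(\rho\|\sigma)=\EE f(\min\{R,4\})+\int_4^\infty\Pr[R>\gamma]\log\gamma\dd\gamma .
\end{align}

For the first term, let $m$ be a median of $R$. We use Proposition~\ref{prop:coarea} and keep only $b\ge R$ in the outer integral,
\begin{align}
I&\ge\frac1m\int_0^m\delta(\gamma)\dd\gamma+\int_m^\infty\Big(\int_m^b\delta(\gamma)\dd\gamma\Big)\frac{\mathrm db}{b^2}\\
&\ge\frac{\Phi^2}{5\Gamma}\,\EE\frac{(R-m)^2}{\max\{R,m\}}
\ge\frac{\Phi^2}{5\Gamma}\,\EE\big(\sqrt R-\sqrt m\big)^2\ge\frac{\kappa^2\log2}{5\Gamma}\Var\big(\sqrt R\big).
\end{align}
The inequality $\log y\le2(\sqrt y-1)$ gives $f(y)\le(2\sqrt y+1)(\sqrt y-1)^2$. Also, $\EE(\sqrt R-1)^2=2(1-\EE\sqrt R)\le2\Var(\sqrt R)$. The first term in Equation~\eqref{eq:split} is therefore at most $10\Var(\sqrt R)\le73\,\Gamma I/\kappa^2$.

For the second term, let $p_k=\Pr[R>2^{k+1}]$ for $k\ge1$. We have $\Pr[R>2^k]\le2^{-k}$, and $2^{-k}\ge\smin$ whenever $p_k>0$. Thus Equation~\eqref{eq:upper} gives
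\begin{align}
\int_{2^k}^{2^{k+1}}\frac{\delta(\gamma)}\gamma\dd\gamma\ge\frac{\kappa^2\log2}{10\,\Gamma}\,k2^kp_k,
\qquad\text{while}\qquad
\int_{2^{k+1}}^{2^{k+2}}\Pr[R>\gamma]\log\gamma\dd\gamma\le6\log2\cdot k2^kp_k .
\end{align}
Summing over $k$ bounds the second term by $60\,\Gamma I/\kappa^2$.
\end{proof}

If $\Phi>0$, the assumption always holds with $\kappa^2=\Phi^2/\log(1/\smin)$.

\subsection{Mixing times}

Let $t_{\rm mix}$ be the first time at which $\frac12\|\cT_t(\rho)-\sigma\|_1\le\frac14$ for all states $\rho$. The lower bound below is a bottleneck theorem in the spirit of~\cite{GKZ,RPBK}, and the upper bound is its converse.

\begin{corollary}\label{cor:mix}
If $\cL=\cN-\id$ for a quantum channel $\cN$, then
\begin{align}
\frac{1}{4\sqrt{2\Phi}}\le t_{\rm mix}\le\frac{5}{2\Phi^2}\log\frac4\smin .
\end{align}
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:cheeger} and Equation~\eqref{eq:chi-basic}. For the lower bound, let $P$ attain $\Phi$, and set $x=\tr[\sigma P]$ and $\sigma_P=P\sigma P/x$. With a Stinespring isometry $U$ of $\cN$, define
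\begin{align}
A=UP\sigma^{1/2},\qquad B=(P\otimes\Id)U\sigma^{1/2}.
\end{align}
Then $\|A\|_2^2=\|B\|_2^2=x$ and $\|A-B\|_2^2=2J(P)=2\Phi x$. The partial traces of $AA^\dagger$ and $BB^\dagger$ over the environment are $\cN(P\sigma P)$ and $P\sigma P$. Hence
\begin{align}
\|\cL(\sigma_P)\|_1\le\frac1x\big(\|A\|_2+\|B\|_2\big)\|A-B\|_2=2\sqrt{2\Phi}.
\end{align}
As $\cT_t$ contracts the trace norm, $\frac12\|\cT_t(\sigma_P)-\sigma_P\|_1\le t\sqrt{2\Phi}$. On the other hand, $\frac12\|\sigma_P-\sigma\|_1\ge1-x\ge\frac12$.
\end{proof}

For a general semigroup, we let a random time pass between the two measurements. Let $\cN_\tau=\int_0^\infty e^{-s}\cT_{s\tau}\dd s$, and define
\begin{align}
t_{\rm av}=\inf\Big\{\tau>0:\max_\rho\tfrac12\|\cN_\tau(\rho)-\sigma\|_1\le\tfrac14\Big\},\qquad
t_{\rm mem}=\inf\Big\{\tau>0:\Phi_{\cN_\tau}\ge\tfrac18\Big\}.
\end{align}
The first is the mixing time of the time-averaged evolution. The second is a memory time: for $\tau<t_{\rm mem}$, some outcome of equilibrium probability at most $1/2$ is found again after $\cN_\tau$ with probability above $3/4$.

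\begin{corollary}\label{cor:memory}
We have $t_{\rm mem}\le t_{\rm av}\le1280\,t_{\rm mem}\log(16/\smin)$.
\end{corollary}
\begin{proof}
Suppose that $\tau$ satisfies the condition in $t_{\rm av}$, and let $x=\tr[\sigma P]\le1/2$. Then $\tr[P^\perp\cN_\tau(P\sigma P)]\ge x(1-x-\frac14)\ge x/4$. Thus $\Phi_{\cN_\tau}\ge1/8$.

Conversely, suppose that $\Phi_{\cN_\tau}\ge1/8$. Let $u=160\log(16/\smin)$ and $\mathcal M=e^{u(\cN_\tau-\id)}$. Theorem~\ref{thm:cheeger} gives $\frac12\|\mathcal M(\rho)-\sigma\|_1\le\frac18$ for all $\rho$. Note that $\mathcal M$ is the average of $\cT_t$ over a random time with mean $u\tau$. Now let $\tau'=8u\tau$. Shifting an exponential distribution with mean $\tau'$ by $t$ changes it by at most $t/\tau'$ in total variation. Hence $\frac12\|\cN_{\tau'}(\rho)-\cN_{\tau'}(\mathcal M(\rho))\|_1\le\frac18$. The triangle inequality and the contractivity of $\cN_{\tau'}$ give $t_{\rm av}\le\tau'$.
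\end{proof}

\section{From slow modes to projections}\label{sec:modes}

We now turn to the spectral gap. For hermitian operators, the KMS inner product and variance are
\begin{align}
\langle A,B\rangle_\sigma=\tr[\sigma^{1/2}A\sigma^{1/2}B],\qquad\Var_\sigma(A)=\langle A,A\rangle_\sigma-\tr[\sigma A]^2 .
\end{align}
A projection with probability $x$ that commutes with $\sigma$ has variance $x(1-x)$. In general the variance can be much smaller. For example, $|+\rangle\langle+|$ has probability $1/2$ in every diagonal qubit state $\sigma$, but its variance tends to zero as $\sigma$ becomes pure. To use a projection in the Rayleigh quotient, we have to control its variance as well as its flow.

\subsection{Extremal pairs}

\begin{definition}
Let $X$ be hermitian and traceless, and let $P\neq0$ be a projection with $x=\tr[\sigma P]$. We call $(X,P)$ an \emph{extremal pair} if
\begin{align}\label{eq:extremal}
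\tr[XP]=x^{3/4}\qquad\text{and}\qquad|\tr[XM]|\le\tr[\sigma M]^{3/4}\quad\text{for all tests }M .
\end{align}
\end{definition}

Taking $M=P^\perp$ shows that $x\le1/2$. We set
\begin{align}
Y=X-\tfrac34x^{-1/4}\sigma,\qquad g(v)=1+\tfrac34v-(1+v)^{3/4}\quad(v\ge-1).
\end{align}
For every test $M$, Equation~\eqref{eq:extremal} gives
\begin{align}\label{eq:gain}
\tr[Y(P-M)]\ge x^{3/4}g(v)\ge0,\qquad\text{where }\tr[\sigma M]=(1+v)x .
\end{align}
Thus $P$ is optimal for $Y$, and $\tr Y_+=x^{3/4}/4$. We first bound the flow across $P$.

\begin{lemma}\label{lem:flow}
Let $(X,P)$ be an extremal pair, and let $\cN$ be positive and trace-preserving with $\cN(\sigma)=\sigma$. Then
\begin{align}
\Big(\frac{J_\cN(P)}{x}\Big)^2\le\frac{81}4\,\eta,\qquad\text{where }\eta=x^{-3/4}\tr[P(X-\cN(X))].
\end{align}
\end{lemma}
\begin{proof}
The test $\cN^\dagger(P)$ has probability $x$, so $\eta\le2$ by Equation~\eqref{eq:extremal}. Let $M_\pm$ be the tests in Equation~\eqref{eq:tests} with $G=\partial_\cN P$, and write $\tr[\sigma M_\pm]=(1+v_\pm)x$. Then $v_+-v_-=2J_\cN(P)/x$. Equations~\eqref{eq:gain} and~\eqref{eq:loss} give
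\begin{align}
g(v_+)+g(v_-)\le x^{-3/4}\tr\big[|Y|\,\partial_\cN P\big]=\eta\le2 .
\end{align}
Since $g$ increases on $[0,\infty)$ and $g(9)>2$, both $v_\pm$ lie in $[-1,9]$. The ratio $g(v)/v^2=\int_0^1(1-u)g''(uv)\dd u$ is decreasing, because $g''$ is. Hence $g(v)\ge2v^2/81$ on $[-1,9]$, and $(v_+-v_-)^2\le2(v_+^2+v_-^2)\le81\eta$.
\end{proof}

The next lemma is the reason for choosing an exponent strictly between $1/2$ and $1$ in Equation~\eqref{eq:extremal}.

\begin{lemma}\label{lem:variance}
Every extremal pair satisfies $\Var_\sigma(P)\ge x/26000$.
\end{lemma}
\begin{proof}
Let $w=\langle P,P\rangle_\sigma=\Var_\sigma(P)+x^2$. We show that
\begin{align}\label{eq:two-steps}
w\ge\frac{x}{1296}\qquad\text{and}\qquad x^2\le19\Var_\sigma(P).
\end{align}
Together these give $20\Var_\sigma(P)\ge x/1296$, which implies the claim.

\emph{First inequality.} On the space of all operators, consider the real inner product $(A,B)=\re\tr[\sigma A^\dagger B]$, with norm $\|A\|_*=\|A\sigma^{1/2}\|_2$. Applying Equation~\eqref{eq:extremal} to $A^\dagger A/\|A\|_\infty^2$ gives
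\begin{align}\label{eq:square}
|\tr[XA^\dagger A]|\le\|A\|_\infty^{1/2}\|A\|_*^{3/2}.
\end{align}
Let $K$ be the point nearest to $P$, in the norm $\|\cdot\|_*$, of the convex set $\{A:\|A\|_\infty\le1/16\}$. This set contains zero, so $\|K\|_*\le\|P\|_*=\sqrt x$. Put
\begin{align}
B=P-K,\qquad b=\|B\|_*,\qquad u=\|B\sigma\|_1 .
\end{align}
The nearest point maximizes $(B,\cdot)$ over the convex set, so $(B,K)=u/16$. H\"older's inequality, which holds for all positive exponents, gives
\begin{align}
\|B\sigma^{3/4}\|_{4/3}^2=\|B\sigma\cdot\sigma^{1/2}B^\dagger\|_{2/3}\le ub,\qquad
(B,P)\le\|B\sigma^{3/4}\|_{4/3}\,\|P\sigma^{1/4}\|_4\le\sqrt{ub}\;w^{1/4}.
\end{align}
Therefore $b^2=(B,P)-(B,K)\le\sqrt{ub}\,w^{1/4}-u/16\le4b\sqrt w$, that is,
\begin{align}\label{eq:b}
b\le4\sqrt w .
\end{align}

We now bound $\zeta=b/\sqrt x$ from below. We have $XP=Y_++\frac34x^{-1/4}\sigma P$, as well as $|\tr[Y_+K]|\le x^{3/4}/64$ and $(P,K)=x-(P,B)\ge(1-\zeta)x$. Using Equation~\eqref{eq:square} for $K$, we get
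\begin{align}
\tr[XB^\dagger B]&=\tr[XP]-2\re\tr[XPK]+\tr[XK^\dagger K]\\
&\le x^{3/4}\Big(1+\frac1{32}-\frac32(1-\zeta)+\frac14\Big)=x^{3/4}\Big(\frac32\zeta-\frac7{32}\Big).
\end{align}
By Equation~\eqref{eq:square} for $B$, the left hand side is at least $-\sqrt{17/16}\,\zeta^{3/2}x^{3/4}$. Thus
\begin{align}
\frac32\zeta+\sqrt{\frac{17}{16}}\,\zeta^{3/2}\ge\frac7{32},
\end{align}
which fails for $\zeta\le1/9$. Equation~\eqref{eq:b} now gives $w\ge\zeta^2x/16\ge x/1296$.

\emph{Second inequality.} Let $s=2x^{-1/4}$ and $\Omega=(X-s\sigma)_++(-X-s\sigma)_+$. By Equation~\eqref{eq:extremal},
\begin{align}
\tr\Omega\le2\max_{y\ge0}\big(y^{3/4}-sy\big)=\frac{27}{128\,s^3}\le\frac{x^{3/4}}{32}.
\end{align}
The operator $S=s\sigma+\Omega$ is invertible and satisfies $-S\le X\le S$. Write $S=FF^\dagger$ with the block row $F=(\sqrt s\,\sigma^{1/2},\ \Omega^{1/2})$. Then $X=FWF^\dagger$ for $W=F^\dagger S^{-1}XS^{-1}F$. Since $S^{-1/2}F$ and $S^{-1/2}XS^{-1/2}$ are contractions, so is $W$.

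Let $A=P-x\Id$. As $X$ is traceless, $x^{3/4}=\tr[XA]\le\|F^\dagger AF\|_1$. We bound this by the sum of the trace norms of the four blocks and apply H\"older's inequality to each,
\begin{align}
x^{3/4}&\le s\|\sigma^{1/2}A\sigma^{1/2}\|_1+2\sqrt s\,\|\Omega^{1/2}A\sigma^{1/2}\|_1+\|\Omega^{1/2}A\Omega^{1/2}\|_1\\
&\le s\|\sigma^{1/4}A\sigma^{1/4}\|_2+2\sqrt{s\tr\Omega}\,\|A\sigma^{1/2}\|_2+\tr\Omega\\
&\le2x^{-1/4}\sqrt{\Var_\sigma(P)}+\Big(\frac12+\frac1{32}\Big)x^{3/4}.
\end{align}
In the last line we used $\|A\sigma^{1/2}\|_2^2=x(1-x)\le x$. Hence $x^2\le(64/15)^2\Var_\sigma(P)$, which completes the proof of Equation~\eqref{eq:two-steps}.
\end{proof}

\subsection{Several slow modes}

Metastable open systems are commonly described by the span of their slow modes~\cite{MGLG}. The following theorem provides coordinates on this space that are probabilities of long-lived measurement outcomes. It does not require detailed balance.

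\begin{theorem}\label{thm:modes}
Let $\cW$ be a real vector space of traceless hermitian operators, of dimension $k\ge1$. There are projections $P_1,\dots,P_k$, depending only on $\cW$ and $\sigma$, with $x_i=\tr[\sigma P_i]\in(0,1/2]$ and the following properties.
\begin{enumerate}
\item[(i)] For all $i$, we have $\Var_\sigma(P_i)\ge x_i/26000$.
\item[(ii)] For all $X\in\cW$ and all tests $M$,
\begin{align}
|\tr[XM]|\le\sum_{i=1}^k\Big(\frac{\tr[\sigma M]}{x_i}\Big)^{3/4}|\tr[XP_i]| .
\end{align}
\item[(iii)] Let $\cN$ be positive and trace-preserving with $\cN(\sigma)=\sigma$ and $\cN(\cW)\subseteq\cW$. If $z_1,\dots,z_k$ are its eigenvalues on $\cW$, then
\begin{align}
\sum_{i=1}^k\Big(\frac{J_\cN(P_i)}{x_i}\Big)^2\le\frac{81}{4}\sum_{j=1}^k(1-\re z_j).
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
We use the determinant argument behind Auerbach's lemma. For a projection $P\neq0$, let $\ell_P(X)=\tr[XP]/\tr[\sigma P]^{3/4}$. These functionals form a compact set that spans the dual of $\cW$. Choose $P_1,\dots,P_k$ to maximize $|\det(\ell_{P_1},\dots,\ell_{P_k})|$, and let $X_1,\dots,X_k$ be the basis of $\cW$ with $\ell_{P_j}(X_i)=\delta_{ij}$.

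Replacing $P_i$ by $P$ multiplies the determinant by $\ell_P(X_i)$. Hence $|\tr[X_iP]|\le\tr[\sigma P]^{3/4}$ for all projections $P$. By the concavity of $y^{3/4}$, this extends to all tests. Each $(X_i,P_i)$ is therefore an extremal pair.

Now (i) is Lemma~\ref{lem:variance}, and (ii) follows from $X=\sum_i\ell_{P_i}(X)X_i$. For (iii), we sum the bounds of Lemma~\ref{lem:flow}. The sum $\sum_i\ell_{P_i}(X_i-\cN(X_i))$ is the trace of $\id-\cN$ on $\cW$, which equals $\sum_j(1-\re z_j)$.
\end{proof}

If $\cW$ is invariant under $\cL$ with eigenvalues $\mu_j$, we may take $\cN=\cT_t$. The same projections then work at all times, and the right hand side in (iii) is at most $\frac{81}4t\sum_j|\mu_j|$. They need not be mutually orthogonal, as the slow modes may be the three Pauli operators of a stored qubit.

\subsection{The spectral gap under detailed balance}

The semigroup satisfies \emph{KMS detailed balance} if $\cL^\dagger$ is self-adjoint for $\langle\cdot,\cdot\rangle_\sigma$. With the Dirichlet form $\cE(A)=-\langle A,\cL^\dagger(A)\rangle_\sigma$, we define
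\begin{align}
\lambda=\min_{A}\frac{\cE(A)}{\Var_\sigma(A)},\qquad h=\min_{P}\frac{\cE(P)}{\Var_\sigma(P)} .
\end{align}
Here $A$ runs over hermitian operators and $P$ over projections, in both cases excluding multiples of $\Id$.

\begin{theorem}\label{thm:kms}
Assume KMS detailed balance. Then, with $C=2\cdot10^6$,
\begin{align}
\lambda\le h\le C\sqrt{\Gamma\lambda}.
\end{align}
Moreover, there is a projection $P\ne0,\Id$ such that $\bar P=P-\tr[\sigma P]\Id$ satisfies, for all $t\ge0$,
\begin{align}\label{eq:autocorr}
1-C\sqrt{\lambda t}\le\frac{\langle\bar P,\cT_t^\dagger(\bar P)\rangle_\sigma}{\Var_\sigma(P)}\le e^{-\lambda t}.
\end{align}
\end{theorem}
\begin{proof}
The inequality $\lambda\le h$ holds by definition, and the upper bound in Equation~\eqref{eq:autocorr} follows from the spectral theorem.

Let $A\neq0$ be hermitian with $\cL^\dagger(A)=-sA$ and $\tr[\sigma A]=0$. By detailed balance, the traceless operator $X=\sigma^{1/2}A\sigma^{1/2}$ satisfies $\cL(X)=-sX$. If $Q$ is optimal for $X$, then Lemma~\ref{lem:boundary} gives
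\begin{align}
s\tr X_+=\tr\big[|X|\,\partial Q\big]\in[0,2\Gamma\tr X_+].
\end{align}
Thus the spectrum of $-\cL^\dagger$ lies in $[0,2\Gamma]$.

Now take $s=\lambda$ and apply Theorem~\ref{thm:modes} to $\cW=\mathbb RX$. We obtain a projection $P$ with $x=\tr[\sigma P]$ such that
\begin{align}\label{eq:chosen}
\Var_\sigma(P)\ge\frac{x}{26000},\qquad2J_{\cT_t}(P)\le9x\sqrt{\lambda t}\quad\text{for all }t\ge0 .
\end{align}
The test $M=\cT_t^\dagger(P)$ satisfies $M^2\le M$, and so
\begin{align}
(M-P)^2\le M-MP-PM+P=\partial_{\cT_t}P .
\end{align}
Let $\nu$ be the spectral measure of $-\cL^\dagger$ at the vector $\bar P$. Its total mass is $\Var_\sigma(P)$. By the Cauchy--Schwarz inequality and the last two equations,
\begin{align}
\int(1-e^{-ts})^2\dd\nu(s)=\langle M-P,M-P\rangle_\sigma\le\tr[\sigma(M-P)^2]\le9x\sqrt{\lambda t}.
\end{align}
This holds for the same $P$ at every time. Choosing $t=1/u$, we find for all $u>0$ that
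\begin{align}
\nu\big([u,\infty)\big)\le\frac{9x}{(1-e^{-1})^2}\sqrt{\frac\lambda u}\le23\,x\sqrt{\frac\lambda u}.
\end{align}
It follows that
\begin{align}
\cE(P)&=\int_0^{2\Gamma}\nu\big([u,\infty)\big)\dd u\le66\,x\sqrt{\Gamma\lambda},\\
\Var_\sigma(P)-\langle\bar P,\cT_t^\dagger(\bar P)\rangle_\sigma&=\int_0^\infty te^{-tu}\,\nu\big([u,\infty)\big)\dd u\le41\,x\sqrt{\lambda t}.
\end{align}
Dividing by $\Var_\sigma(P)$ and using Equation~\eqref{eq:chosen} proves both claims.
\end{proof}

We have not tried to optimize $C$. The upper bound in Equation~\eqref{eq:autocorr} holds for every projection other than $0$ and $\Id$. Hence, under KMS detailed balance, the relaxation time $1/\lambda$ agrees up to universal factors with the longest half-life of the autocorrelation of a projection.

\section{Examples and sharpness of the exponents}\label{sec:examples}

\subsection{The random walk on a cycle}

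For $n\ge4$, let $\cN$ measure in the basis $\{|i\rangle\}_{i\in\mathbb Z_n}$ and prepare $|i\pm1\rangle$ with equal probability. We take $\cL=\cN-\id$ and $\sigma=\Id/n$. Detailed balance holds, and $\lambda=1-\cos(2\pi/n)$. For a projection with diagonal entries $p_i$ and probability $x\le1/2$,
\begin{align}
\cE(P)=J(P)=\frac1{2n}\sum_i\big(p_i(1-p_{i+1})+p_{i+1}(1-p_i)\big)\ge\frac1{2n}\sum_i|p_i-p_{i+1}| .
\end{align}
If $\max_ip_i-\min_ip_i\ge1/4$, this is at least $1/(4n)$. Otherwise all $p_i\le3/4$, and $J(P)\ge x/4$. Hence $h\ge\Phi\ge1/(2n)$, while $\lambda=O(n^{-2})$ and $t_{\rm mix}=\Omega(n^2)$. The exponents in Theorems~\ref{thm:cheeger} and~\ref{thm:kms}, and in the upper bound of Corollary~\ref{cor:mix}, are therefore optimal.

\subsection{Coherent motion}

Let $\cN$ rotate a qubit by a small angle $\theta$ about the $y$-axis, and then multiply the off-diagonal entries by $1-\theta$. Take $\sigma=\Id/2$. On Bloch vectors, $\cN-\id=\theta\mathcal K+O(\theta^2)$ with
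\begin{align}
\mathcal K(r_x,r_y,r_z)=(r_z-r_x,\,-r_y,\,-r_x).
\end{align}
The eigenvalues of $\mathcal K$ are $-1$ and $(-1\pm i\sqrt3)/2$, so $t_{\rm mix}=O(1/\theta)$ for $\cL=\cN-\id$. The projection $|0\rangle\langle0|$ gives $\Phi\le\sin^2(\theta/2)$. Thus $t_{\rm mix}=O(\Phi^{-1/2})$, and the square root in Corollary~\ref{cor:mix} is necessary. For classical chains, the lower bound is of order $1/\Phi$. The Lindbladian $\mathcal K$ itself mixes although its conductance is zero, which is why Corollary~\ref{cor:memory} uses finite times.

\subsection{Projections that commute with the stationary state}

Finally, it is not enough to look for bottlenecks among the projections that commute with $\sigma$. For $0<\varepsilon<1$, let $\sigma=\frac12\operatorname{diag}(1+\varepsilon,1-\varepsilon)$ and $P_\pm=|\pm\rangle\langle\pm|$, and define a quantum channel by
\begin{align}
\cN^\dagger(A)=2\langle P_+,A\rangle_\sigma\,P_++2\langle P_-,A\rangle_\sigma\,P_- .
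\end{align}
The generator $\cN-\id$ satisfies KMS detailed balance. The observable $P_+-P_-$ is an eigenvector of $\cN^\dagger$ with eigenvalue $\sqrt{1-\varepsilon^2}$, so $\lambda\le\varepsilon^2$. The only non-trivial projections that commute with $\sigma$ are $|0\rangle\langle0|$ and $|1\rangle\langle1|$. Both are mapped by $\cN^\dagger$ to multiples of $\Id$, so their Rayleigh quotient is $1$ for every $\varepsilon$.

\end{document}
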